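# Exact Score and Number of Colors for the Weighted Vertex Coloring Problem on Random Square Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the weighted vertex coloring problem (WVCP) on matrix decomposition instances, where the nonzero entries of a matrix are colored so that no color occurs twice in a row or column. This case is NP-hard, even to approximate within a factor below 7/6. We prove that when any $n^2$ nonnegative numbers are placed in an $n\times n$ matrix in uniformly random order, the clique lower bound equals the optimal score with probability tending to 1. The optimum is then reached with the chromatic number of colors, and a randomized polynomial-time algorithm finds it. These results follow from a theorem on the random bipartite graph process: with probability tending to 1, a single edge coloring is optimal at every step, from the first edge to the complete bipartite graph.

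## 1 Introduction

In the weighted vertex coloring problem (WVCP), the vertices of a weighted graph are split into independent sets, called colors. The weight of a color is that of its heaviest vertex, and the sum of these weights, called the score, is to be minimized. An early application is time slot assignment in satellite switches [Balas and Landweer, 1983; Minoux, 1986]. It is also the origin of the benchmark families pxx and rxx [Prais and Ribeiro, 2000].

Formally, a *matrix decomposition instance* is given by a nonnegative $n\times n$ matrix $M$, whose rows and columns we call *lines*. The vertices are the nonzero cells, weighted by their entries, and two cells are adjacent if they share a line. We write $\mathrm{OPT}(M)$ for the optimal score. By König's theorem, the chromatic number $\chi(M)$ is the largest number of nonzero entries in a line.

Approximating $\mathrm{OPT}(M)$ within a factor below 7/6 is NP-hard [de Werra *et al.*, 2009]. A greedy algorithm achieves the factor 2 [Kesselman and Kogan, 2007], and the best factor we know of is 1.74 [Lucarelli and Milis, 2011]. On the exact side, [Goudet *et al.*, 2023] show that bounds on the score and the number of colors speed up constraint programming models. Their tables contain the observation that motivates this work. On the matrix instances p42 and r30, their upper bounds on the score are 8108 and 104285, whereas the clique lower bounds, 2466 and 9816, are exactly optimal.

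In this paper, we prove that the clique bound is exact for almost every arrangement of any given entries in a large square matrix. We first state this result and reduce it to a theorem on the random bipartite graph process (Section 2). We then identify the few lines that come close to determining the bound (Section 3). Next, we color the cells of these lines and the heaviest cells of the matrix (Section 4). Lastly, we complete this partial coloring to a Latin square (Section 5).

The closest earlier results concern packings in random graphs. A perfect matching appears when the last isolated vertex disappears [Bollobás and Thomason, 1985]. Optimal packings of Hamilton cycles are known at the hitting time of any fixed minimum degree [Bollobás and Frieze, 1985], even online [Briggs *et al.*, 2018], and in binomial random graphs of larger degree [Krivelevich and Samotij, 2012; Knox *et al.*, 2015]. We borrow from this literature the idea of treating vertices of extreme degree separately. Those results construct a packing for one graph at a time. Here a single decomposition must be optimal for all graphs of the process, and it must use every edge.

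## 2 Exact Score and Number of Colors

This section states the main results. An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$.

Let $y_k$ be the maximum, over all lines of $M$, of the $k$-th largest entry of the line. The nonzero cells of a line have distinct colors, so the $k$-th heaviest color of any solution weighs at least $y_k$. Hence
$$\mathrm{OPT}(M)\ \ge\ \mathrm{LB}(M):=y_1+\dots+y_n .$$
This bound appears in [Lucarelli *et al.*, 2009], and it is the clique bound of [Wang *et al.*, 2020] applied to the lines. It is not always exact. The matrix with rows $(2,1,0)$, $(0,1,2)$, $(0,0,0)$ has $\mathrm{LB}=3$ and $\mathrm{OPT}=4$.

**Theorem 1.** *Let $M$ be a random nonnegative $n\times n$ matrix whose distribution is invariant under all permutations of the $n^2$ cells. W.h.p., uniformly over all such distributions, $M$ has a coloring with $\chi(M)$ colors in which color $k$ has weight $y_k$. In particular, $\mathrm{OPT}(M)=\mathrm{LB}(M)$. A randomized polynomial-time algorithm finds such a coloring w.h.p.*

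The theorem covers independent entries with any common distribution. This distribution may depend on $n$ and may produce ties and zeros, so sparse matrices are included.

We view the cells as the *edges* of the complete bipartite graph $K_{n,n}$ on the lines. Given an ordering of the edges, the *deadline* $D(e)$ is the maximum degree of the graph formed by $e$ and the edges before it.

**Theorem 2.** *Order the edges of $K_{n,n}$ uniformly at random. W.h.p. there is a proper edge coloring $c$ with colors $1,\dots,n$ such that $c(e)\le D(e)$ for every edge $e$. A randomized polynomial-time algorithm finds it w.h.p.*

*Proof of Theorem 1.* Sort the cells by nonincreasing weight, breaking ties at random. This order is uniform, so Theorem 2 applies. If $c(e)=k$, then $D(e)\ge k$, so some line has $k$ entries at least as heavy as $e$. Thus $e$ weighs at most $y_k$. For $k>\chi(M)$ we have $y_k=0$, so color $k$ contains no nonzero cell. The score is at most $\mathrm{LB}(M)$, which forces equality for each color. □

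**Corollary 1.** *Add the edges of $K_{n,n}$ in uniformly random order. W.h.p. $K_{n,n}$ decomposes into perfect matchings $N_1,\dots,N_n$ such that, for every $k$, all edges of $N_k$ are present when the minimum degree first reaches $k$.*

*Proof.* Apply Theorem 2 to the reverse order, and let $N_k$ be color $n+1-k$. Just before an edge $e\in N_k$ is added, the minimum degree is $n-D(e)\le k-1$. □

The rest of the paper proves Theorem 2.

## 3 Random Process and Critical Lines

This section collects the properties of the random order that the construction uses.

### 3.1 Notation and Standard Estimates

Give the edges independent uniform *times* $t_e\in[0,n]$ and order them by time. Let $G_I$ be the graph of the edges with time in $I$. Let $d_v(t)$ be the degree of line $v$ in $G_{[0,t]}$, and let $\Delta(t)=\max_v d_v(t)$. Then $D(e)=\Delta(t_e)$. The *rank* of $e$ at its end $v$ is $r_v(e)=d_v(t_e)$. We set
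$$L=\ln n,\qquad \eta=L^{-1/10},\qquad m(t)=\min(t,n-t),\qquad \Lambda(t)=\sqrt{L\,(m(t)+L)} .$$
Since $\Lambda\ge L$ and $|\Lambda(t)^2-\Lambda(t')^2|\le L|t-t'|$, the function $\Lambda$ is $\frac12$-Lipschitz, and $|t-t'|=O(\Lambda(t))$ implies $\Lambda(t')=\Theta(\Lambda(t))$.

Fix a sufficiently small constant $\kappa>0$, then a sufficiently smaller constant $\varepsilon>0$, and put
$$a=\lceil\kappa L\rceil,\qquad K=1000a .$$
Constants hidden in $O$, $\Omega$ and $\Theta$ do not depend on $\kappa$ or $\varepsilon$. All $o(\cdot)$ terms are uniform over lines, sets and colors.

For an integer $k\in[0,n]$, the *window* $I_k$ is $[k-C\Lambda(k),\,k+C\Lambda(k)]\cap[0,n]$, where $C$ is a large absolute constant. A line $v$ is *unusual at $k$* if $|d_v(a)-a|>\eta L$, or if $|d_v(t)-t|>\eta\Lambda(k)$ for some $t\in I_k$. An edge is *far* if its time is in $[n/4,n/2]$. For $1\le j\le n$, define $s_j$ by
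$$\Pr(d_v(s_j)\ge j)=n^{-0.999}.$$

**Lemma 1.** *W.h.p. the following hold.*

- **(P1)** *$d_v(t)=t+O(\Lambda(t))$ for all $v$ and $t$.*
- **(P2)** *For every $k$ and every interval $I\subseteq I_k$, any set $S$ of rows and any set $T$ of columns are joined in $G_I$ by at most $|I||S||T|/n+o(\Lambda(k))(|S|+|T|)$ edges. Any two lines have at most $L^2$ common neighbors in $G_{I_k}$.*
- **(P3)** *For every $k$, every line has $o(\Lambda(k))$ neighbors in $G_{I_k}$ that are unusual at $k$.*
- **(P4)** *Every line has at least $n^{0.8}$ far edges to lines $v$ with $d_v(a)=0$. Any $\lceil n^{0.7}\rceil$ rows and $\lceil n^{0.7}\rceil$ columns are joined by at least $n^{1.3}$ far edges.*
- **(P5)** *$\Delta(s_j)\ge j$ for all $j$.*

*Proof.* We use Chernoff's bounds, including $\Pr(Y\ge y)\le(\mathrm{e}\,\mathbb EY/y)^y$ for binomial $Y$. With union bounds, they give (P1) at integer times, and hence at all times. They also give (P4) and the second part of (P2), where the means are at least $n^{1-2\kappa}$, at least $n^{1.4}/4$, and $O(L)$, respectively. The rows are independent, so (P5) fails with probability at most $n\exp(-n^{0.001})$.

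For the first part of (P2), round $I$ outward to integer endpoints. Put $\Lambda=\Lambda(k)$ and $s=\max(|S|,|T|)$. There are at most $(\mathrm{e}n/s)^{2s}$ pairs $(S,T)$ for a given $s$, and the mean number of edges is $O(\Lambda s^2/n)$. The probability of exceeding the mean by $\eta\Lambda s$ is at most $(s/n)^{\eta\Lambda s/3}$ if $s\le\eta^2n$, and at most $\exp(-\Omega(\eta^4Ln))$ otherwise. Both bounds suffice for the union bound.

For (P3), fix $u$ and $k$. Apply Chernoff's bound at time $a$ and at $O(1/\eta)$ equally spaced times of $I_k$. Given $t_{uv}$, the line $v$ is then unusual with probability at most $\exp(-L^{0.7})$. The events "$t_{uv}\in I_k$ and $v$ is unusual" are independent for distinct $v$, and their expected number is $O(\Lambda)\exp(-L^{0.7})$. So at least $\eta\Lambda$ of them occur with probability at most $\exp(-L^{1.5})$. □

We also need the de Moivre–Laplace estimates [Bollobás, 2001, Chapter 1]. Put $\sigma(t)^2=t(n-t)/n$. If $m(t)\ge n^{0.001}/2$ and $\lambda=\Theta(1)$, then
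$$\Pr\big(d_v(t)\ge t+\sigma(t)\sqrt{2\lambda L}\big)=n^{-\lambda+o(1)}, \tag{1}$$
and each single value above this threshold has probability at most $n^{-\lambda+o(1)}/\sigma(t)$.

### 3.2 Critical Lines

For $K<j\le n$, let $b_j=4a$ if $s_j\le a$, and $b_j=K+\lceil\kappa\Lambda(j)\rceil$ otherwise. A line $v$ is *critical* if $d_v(s_j)\ge j-b_j$ for some such $j$. By (P5), an edge with deadline below $j$ has time below $s_j$. Therefore
$$r_v(e)\le j-1-b_j\quad\text{if } v\in e \text{ is not critical and } D(e)<j. \tag{2}$$

**Lemma 2.** *A line is critical with probability at most $n^{-0.99}$, even conditionally on the times of any two of its edges.*

*Proof.* Two edges change a degree by at most 2. It thus suffices to bound the unconditional probability with $b=b_j+2$ in place of $b_j$. Write $s=s_j$ and $\Lambda=\Lambda(j)$. We have $0<j-s=O(\Lambda)$ and $b=O(\kappa\Lambda)$.

Suppose first that $m(j)\le n^{0.001}$. The probabilities $q_i=\Pr(d_v(s)=i)$ satisfy
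$$q_{j-i}\le q_{j-i+1}\cdot\frac js\Big(1+\frac{j-s}{n-j+i}\Big)\qquad(i\ge1).$$
Hence
$$\Pr(d_v(s)\ge j-b)\le n^{-0.999}\,(b+1)\Big(\frac js\Big)^b\prod_{i=1}^b\Big(1+\frac{O(\Lambda)}{n-j+i}\Big).$$
If $n-j\ge L$, the product is $\exp(O(\kappa\Lambda^2/(n-j)))=n^{O(\kappa)}$. Otherwise $\Lambda=O(L)$, and the product is at most $(O(L)/b)^b=n^{O(\kappa\ln(1/\kappa))}$. The same two bounds hold for $(j/s)^b$ when $s\ge L$ and when $a<s<L$, respectively. If $s\le a$, then $1/n\le(\mathrm{e}s/j)^j$ gives $j/s\le\mathrm{e}n^{1/K}$. In that case $b=4a+2$, so $(j/s)^b\le n^{0.004+O(\kappa)}$. Since $b+1\le n^{0.001}$, these values of $j$ contribute at most $n^{-0.992}$ in total.

Suppose now that $m(j)>n^{0.001}$. By (1), $j-s=\sigma(s)\sqrt{(1.998+o(1))L}$. As $\kappa$ is small, $d_v(s)\ge j-b$ implies $d_v(s)-s\ge\sigma(s)\sqrt{1.99L}$. Cover the relevant times by $O(L^3)$ intervals $[t,t+m(t)/L^2]$. On each of them, $\sigma$ varies by a factor $1+o(1)$. By Chernoff's bound, the function $s\mapsto d_v(s)-s$ varies by $O(\sigma)$ there, except with probability $n^{-\omega(1)}$. Applying (1) at the left endpoints bounds the total contribution by $n^{-0.995+o(1)}$. □

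Let $\xi$ be the least integer with $\xi\ge n^{0.011}$ and $3\mid n-\xi$. By Markov's inequality, w.h.p. at most $\xi$ lines are critical. Add noncritical lines of smallest index to obtain a set $X$ of exactly $\xi$ rows and $\xi$ columns. Put $h=|X|=2\xi$. An *$X$-edge* is an edge with an end in $X$.

In first moment computations, we replace "$x\in X$" by "$x$ is critical or among the first $\xi$ lines of its side". This event depends only on the set of times at $x$. The resulting probability bounds sum to $O(h)$ over all $x$, even under the conditioning of Lemma 2.

Let $\Gamma$ be the graph of the edges with $m(t_e)\le n^{0.1}$.

**Lemma 3.** *W.h.p. any two lines of $X$ are at distance more than 4 in $\Gamma$, and any two lines have at most two common neighbors in $\Gamma$.*

*Proof.* Take a path of length $\ell\le4$ and condition on the times of all edges between its lines. The events for its two ends are then independent. So the expected number of such paths in $\Gamma$ with both ends in $X$ is $O(h^2n^{\ell-1}n^{-0.9\ell})=o(1)$. The expected number of copies of $K_{2,3}$ in $\Gamma$ is $O(n^5n^{-5.4})=o(1)$. □

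Call $k$ *extreme* if $m(k)\le n^{0.1}/2$. If $k$ is extreme, every edge with $|t_e-k|=O(\Lambda(k)+\Lambda(t_e)+h)$ lies in $\Gamma$. If $k$ is not extreme, then $h^2L^2=o(\Lambda(k))$.

## 4 Coloring the Constrained Edges

This section colors the two kinds of edges whose deadlines leave little freedom: the $X$-edges and the earliest edges. A line *carries* a color if one of its edges has that color.

### 4.1 Edges of Critical Lines

**Lemma 4.** *Color the $X$-edges in order of time, each with the least color not carried by either end. W.h.p. every $X$-edge satisfies $c(e)\le D(e)$ and $c(e)=t_e+O(\Lambda(t_e)+h)$.*

*Proof.* Each color is used on at most $h$ edges. Suppose that $x\in X$ has $r$ colored edges and that $k$ is the least color it misses. Each of these edges either has a color below $k$ or leads to a line carrying $k$. Thus $r\le k-1+h$, so
$$x\text{ carries all colors up to } r-h. \tag{3}$$

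Let $r(e)$ be the largest rank of $e$ at an end in $X$. Write $e=xv$ with $x\in X$ and $r_x(e)=r(e)$. By (3), $c(e)\ge r(e)-h$. When $e$ is colored, $v$ carries at most $h$ colors missed by $x$. This is clear if $v\notin X$, and otherwise it follows from (3) applied to both ends. Hence $|c(e)-r(e)|\le h$, and (P1) gives the second assertion.

Suppose that $c(e)>D(e)$. Then $D(e)-h<r(e)<c(e)$. When $e$ is colored, $x$ misses some color $k$ with $r(e)-h\le k\le r(e)$. This color must be on an earlier edge $f$ at $v$, and $r(f)\ge k-h>D(e)-3h$. Consequently there is $x'\in X\setminus\{x\}$ such that, at time $t_e$:

1. both $x$ and $x'$ have degree greater than $\Delta(t_e)-3h$;
2. either $x'=v$, or $x'v$ is one of the $3h$ most recent edges of $x'$.

We count such triples $(x,x',v)$, conditioning on $t_e=t$. The edges at $x$ are then independent of those at $x'$. If $x'\ne v$, condition 2 has probability at most $3h/n$ given the set of times at $x'$. Summing over $v$ therefore costs a factor of at most $3h$ for each pair $(x,x')$.

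For times with $m(t)\le\sqrt n$, we use only that $x,x'\in X$. These times have probability $2/\sqrt n$ and contribute $O(h^3/\sqrt n)=o(1)$.

For the other times, (P5), (1) and condition 1 force both degrees to exceed $t+\sigma(t)\sqrt{1.99L}+1$ and to differ by at most $3h$. By (1) and the bound on single values, this has probability $O(n^{-1.98}h/\sigma(t))$. Since $\sigma(t)=\Omega(n^{1/4})$, the contribution is $O(h^2n^{0.02-0.25})=o(1)$. □

In particular, each line of $X$ carries each of the colors $1,\dots,n$.

### 4.2 The First $K$ Colors

By Lemma 3, the $X$-edges of time at most $n^{0.1}$ form disjoint stars. So the colors $1,\dots,K$ have gone to the first $K$ edges of each line of $X$. We erase these colors. Let $J$ consist of these edges and of all edges disjoint from $X$ with deadline at most $K+a$.

**Lemma 5.** *W.h.p. there are $K$ disjoint perfect matchings, colored $1,\dots,K$, whose union $F$ has the following properties.*

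- **(a)** *Every edge of $F$ meets its deadline.*
- **(b)** *$F$ contains $J$ and no further $X$-edge. Every edge of $F$ disjoint from $X$ is far or has time at most $a$.*
- **(c)** *If $e=uv\notin F$ is disjoint from $X$ and $t_e\le a$, then $r_u(e)+r_v(e)\ge K$.*

*Proof.* By (P1), the edges of $J$ have time at most $L^2$. A line outside $X$ meets at most one $X$-edge of $J$ by Lemma 3, and at most $K-3a$ other edges of $J$ by (2). So $J$ has maximum degree $K$.

Put $D^*(e)=\min(D(e),K)$. An edge $e=uv$ of $J$ is *tight* if it is an $X$-edge or $r_u(e)+r_v(e)-1\ge D^*(e)$. It is *urgent* if it is an $X$-edge or this inequality is strict.

*Step 1: excluded paths.* We show that w.h.p. $J$ has no three-edge path $e,f,e'$ in which

- (i) $e$ and $e'$ are urgent, or
- (ii) $e$ and $e'$ are tight, and $f$ is urgent and later than both.

For $j\le K+a$, put $\theta_j=(j+1)n^{-0.95/(j+1)}$. As $\kappa$ is small, $\theta_j\le a$. Moreover,
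$$\Pr(d_v(\theta_j)=j+1)\ge n^{-0.95}\mathrm{e}^{-2\theta_j}>n^{-0.999}.$$
By (P5), an edge of deadline $j$ therefore has time at most $\theta_j$. The probability that a given edge and at least $i$ adjacent edges have time at most $\theta_j$ is at most
$$\frac{\theta_j}{n}\cdot\frac{(2\theta_j)^i}{i!}\le n^{-1-0.95(i+1)/(j+1)+O(\kappa)} .$$
With $i=\min(j,K)-1$, the sum over $j$ is $O(n^{-1.47})$, and the sum over $j\ge2$ is $O(n^{-1.63})$. With $i=\max(0,\min(j,K)-3)$, the sum is $O(n^{-1.23})$.

A tight edge $e$ disjoint from $X$ has at least $D^*(e)-1$ earlier adjacent edges. Discounting two of them, the expected number of 4-cycles of $G_{[0,L^2]}$ through such an edge is $O(n^4(L^2/n)^3n^{-1.23})=o(1)$. We may assume that there is none.

Consider a path $e=u'u$, $f=uv$, $e'=vv'$ of type (i) or (ii). If $e$ is disjoint from $X$, it has at least $D^*(e)-1$ earlier adjacent edges other than $f$. None of them is $u'v'$, which would close a 4-cycle. The same holds for $e'$. The estimates multiplied below thus concern disjoint sets of edges, apart from the conditioning allowed by Lemma 2.

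- Lemma 3 rules out that both $e$ and $e'$ are $X$-edges.
- If exactly one is an $X$-edge, the expected number of paths is $O(hn^3(L^2/n)^2n^{-1.47})=o(1)$.
- If neither is, and one has deadline at least 2, it is $O(n^4(L^2/n)n^{-1.47}n^{-1.63})=o(1)$.
- If neither is, and both have deadline 1, they are not urgent. So $f$ is urgent and disjoint from $X$. The expected number is $O(n^4(\theta_1/n)^2n^{-1.23})=o(1)$.

*Step 2: coloring $J$.* At each line, list the edges of $J$ in order of time. Since (ii) is excluded, every urgent edge has an end with no earlier tight edge. Move it to the front of the list at one such end. Then at most one edge is moved in each list, and no tight edge is pushed back. Since (i) is excluded, any other edge is pushed back in at most one list. The resulting positions satisfy
$$\mathrm{pos}_u(e)+\mathrm{pos}_v(e)-1\le D^*(e)\qquad(e=uv\in J).$$
Indeed, for an urgent edge one position is 1, and the other is bounded both by the rank and by $K$. For the remaining edges, the inequality follows from the definitions.

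We now use the kernel argument of [Galvin, 1995]. By [Gale and Shapley, 1962], there is a matching such that every other edge is preceded by a matching edge in one of its two lists. Give such a matching color 1, remove it, and repeat. An edge that survives a round loses a predecessor, so each $e\in J$ receives a color at most $D^*(e)$. Every line of $X$ now carries all $K$ colors.

*Step 3: completing the matchings.* Scan the uncolored edges disjoint from $X$ with time at most $a$, in order of time. Give each a color at most $K$ that is free at both ends, if one exists. At that moment, each end $v$ carries at most $r_v(e)$ of these colors, namely those of its earlier edges and of at most one $X$-edge. This gives (c).

Finally, treat the $K$ colors in turn. The lines missing a given color lie outside $X$ and comprise equally many rows and columns. They include all but $h(K+1)$ of the lines with $d_v(a)=0$. By (P4), each of them has more than $n^{0.7}+1$ unused far edges to the others. A failure of Hall's condition would thus give $\lceil n^{0.7}\rceil$ rows and as many columns with no unused far edge between them. This contradicts (P4), since at most $K$ edges have been used at each line. So the color extends to a perfect matching. All edges added in this step have deadline greater than $K$. □

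## 5 Coloring the Remaining Edges

This section colors the set $E'$ of edges that are outside $F$ and disjoint from $X$. We split $E'$ into blocks, each with an interval of colors that meets all its deadlines, and then color each block exactly. The conclusions of Lemmas 1, 3, 4 and 5 are assumed from now on.

### 5.1 Uniform Graphs

The following notions are asymptotic, with $d\to\infty$.

**Definition 1.** *A bipartite graph with $\nu$ lines on each side is $d$-uniform if all degrees are $(1+o(1))d$, and any set $S$ of rows and any set $T$ of columns are joined by at most $d|S||T|/\nu+o(d)(|S|+|T|)$ edges. A bipartite graph is $d$-expanding if its degrees are $O(d)$, and $\Omega(d|A|)$ edges leave every set $A$ of at most half of its lines.*

Uniformity is preserved when $o(d)$ edges are added or removed at each line. The next lemma is a standard local resilience argument (see [Sudakov and Vu, 2008]).

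**Lemma 6.** *Remove at most $(1/3+o(1))d$ edges at each line of a $d$-uniform graph. The result is $d$-expanding. It has a perfect matching, even after deleting a set of equally many rows and columns in which each line has $o(d)$ neighbors.*

*Proof.* A set $A$ of at most $\nu$ lines spans at most $(1/4+o(1))d|A|$ edges. Hence at least $(2/3-1/2-o(1))d|A|$ of the remaining edges leave it.

If Hall's condition fails, then on one of the two sides it fails for a set $S$ with $|N(S)|<|S|$ and $|N(S)|\le\nu/2$. The number of edges between $S$ and $N(S)$ is then at least $(2/3-o(1))d|S|$ and at most $(1/2+o(1))d|S|$, which is impossible. □

**Lemma 7.** *Let $W$ be $d$-expanding, with its edges partitioned into classes. Let $z(v)=\deg_W(v)/2+o(d)$ be integers with equal sums over the rows and over the columns. Then $W$ has a subgraph with degrees $z$ that contains, at each line, half of the edges of each class up to $o(d)$.*

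*Proof.* Regard $z(v)-\deg_W(v)/2$ as a supply at each row and as a demand at each column. The net supply of any set $A$ is $o(d)\min(|A|,|\bar A|)$. By expansion and the max-flow min-cut theorem, the supplies can be routed with a signed flow $\varphi_e=o(1)$ on every edge. The values $1/2+\varphi_e$ sum to $z(v)$ at each $v$.

These values form a fractional flow in the network obtained by inserting, at each line, one intermediate node per class. By flow integrality, all arc values can be rounded up or down simultaneously. This preserves the degrees and changes each class sum at each line by less than 1. □

### 5.2 Blocks of Colors

For $e\notin F$ and $v\in e$, let the *shifted rank* $r'_v(e)$ be $K$ plus the number of edges outside $F$ at $v$ with time at most $t_e$. At each line, the shifted ranks take each value $K+1,\dots,n$ once. Also $r_v(e)\le r'_v(e)\le r_v(e)+K$. Put $\pi(t)=K$ for $t\le a$, and
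$$\pi(t)=t+(K-a)\frac{n-t}{n-a}\qquad(t\ge a).$$

**Lemma 8.** *Let $e\in E'$ and $v\in e$.*

- **(a)** *If $D(e)<n$, then $r'_v(e)\le D(e)-\Omega(\kappa\Lambda(t_e))$.*
- **(b)** *If $t_e\in I_k$ and $v$ is not unusual at $k$, then $r'_v(e)=\pi(t_e)+o(\Lambda(k))$.*

*Proof.* Consider the edges outside $F$ at $v$ with time at most $a$. At most one is an $X$-edge. By (P3) with $k=0$, only $o(L)$ of them lead to a line $u$ with $d_u(a)>2a$. Lemma 5(c) therefore shows that
$$\text{all but }o(L)\text{ of these edges have rank at least }K-2a\text{ at }v. \tag{4}$$

(a) Since $e\notin J$, we have $D(e)>K+a$. Apply (2) with $j=D(e)+1$. If $s_j>a$, then $r'_v(e)\le D(e)-\kappa\Lambda(j)$, and $\Lambda(j)=\Theta(\Lambda(t_e))$ by (P1). Otherwise $t_e\le a$ and $r_v(e)\le D(e)-4a$. Then (4) gives
$$r'_v(e)\le\max(K,\,r_v(e)+2a)+o(L)\le D(e)-a+o(L).$$

(b) Here $d_v(a)\le2a$. By (4), all but $o(L)$ edges of $v$ up to time $a$ are in $F$, which settles the case $t_e\le a$. For $a<t_e<n/4$, Lemma 5(b) gives
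$$r'_v(e)=K+d_v(t_e)-d_v(a)+o(L)=t_e+K-a+o(\Lambda(k)).$$
For $t_e\ge n/4$, the difference $r'_v(e)-r_v(e)$ is at most $K$, and it vanishes after time $n/2$. So $r'_v(e)=t_e+o(\Lambda(k))$. In both ranges, the main term differs from $\pi(t_e)$ by $O(Lm(t_e)/n)=o(\Lambda(k))$. □

The two ends of an edge suggest different colors for it, and we follow the end that deviates more. For $e=uv\in E'$, let $\rho(e)$ be whichever of $r'_u(e)$ and $r'_v(e)$ is farther from $\pi(t_e)$. Then $\rho(e)=t_e+O(\Lambda(t_e))$, and
$$|\rho(e)-r'_u(e)|\le2\,|r'_v(e)-\pi(t_e)|. \tag{5}$$
Thus $\rho$ is close to the shifted rank at $u$ whenever $v$ is not unusual, however irregular $u$ may be.

Let $E(k,k']$ be the graph on the lines outside $X$ formed by the edges $e\in E'$ with $k<\rho(e)\le k'$. For $k>K$, let $Z_k$ be the set of lines outside $X$ that carry color $k$ on an $X$-edge. These $X$-edges form a matching covering $X$, so $Z_k$ has equally many rows and columns. Let $g_k(u)$ be the number of colors $i\in(K,k]$ with $u\notin Z_i$.

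**Lemma 9.** *There is $\zeta=\zeta(n)\to0$ with the following properties. For every integer $k\in[K,n]$, each line $u\notin X$ has degree $g_k(u)+o(\zeta\Lambda(k))$ in $E(K,k]$. If $k'\le n$ is an integer with $\zeta\Lambda(k)\le k'-k\le\Lambda(k)$, then $E(k,k']$ is $(k'-k)$-uniform.*

*Proof.* Write $\Lambda=\Lambda(k)$. We prove the estimates with errors $o(\Lambda)$, and then let $\zeta$ tend to 0 slowly enough. Extend $\rho$ to the $X$-edges outside $F$ by $\rho(e)=c(e)$.

Exactly $k-K$ edges outside $F$ at $u$ have $r'_u(e)\le k$. Consider those for which this condition disagrees with $\rho(e)\le k$. They include $o(\Lambda)$ $X$-edges: at most one if $k$ is extreme, by Lemmas 3 and 4, and at most $h$ otherwise. The remaining ones have time in $I_k$, as $C$ is large. By (P3), only $o(\Lambda)$ of them lead to unusual lines. By (5) and Lemma 8(b), the rest satisfy $r'_u(e)=k+o(\Lambda)$, so there are $o(\Lambda)$ of these too. Subtracting the $X$-edges with colors in $(K,k]$ gives the first assertion.

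For the same reason, $u$ has $o(\Lambda)$ $X$-edges with colors in $(k,k']$. Hence all degrees of $E(k,k']$ are $k'-k+o(\Lambda)$.

This graph is contained in $G_{I_k}$. Let $I=\pi^{-1}((k,k'])$, an interval of length $(1+o(1))(k'-k)$. An edge of $E(k,k']$ outside $G_I$ either has an unusual end or has shifted ranks within $o(\Lambda)$ of $k$ or $k'$. So there are at most $\gamma n\Lambda$ such edges, for some $\gamma\to0$. The edge bound of Definition 1 now follows from (P2), applied to $I$ when $|S|+|T|\ge\sqrt\gamma\,n$ and to $I_k$ otherwise. □

Choose integers $K=k_0<\dots<k_N=n$ such that $B_i=k_i-k_{i-1}$ lies between $\varepsilon\Lambda(k_{i-1})$ and $3\varepsilon\Lambda(k_{i-1})$. *Block $i$* consists of the colors in $(k_{i-1},k_i]$.

**Lemma 10.** *The set $E'$ can be partitioned into graphs $H_1,\dots,H_N$ such that every edge of $H_i$ has deadline at least $k_i$. Moreover, with $H=H_i$, $B=B_i$ and $k$ ranging over block $i$:*

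- **(H1)** *$H$ is the union of six edge-disjoint $(B/6)$-uniform graphs;*
- **(H2)** *each line $v\notin X$ has degree $|\{k: v\notin Z_k\}|$ in $H$;*
- **(H3)** *each line has $o(B)$ neighbors in $H$ that belong to $\bigcup_kZ_k$;*
- **(H4)** *for all but $o(B)$ colors $k$, the set $Z_k$ is disjoint from the other sets of the block.*

*Proof.* For $0<i<N$, put $\omega_i=\lceil2\zeta\Lambda(k_i)\rceil$ and $W_i=E(k_i-\omega_i,\,k_i+\omega_i]$. By Lemma 9, $W_i$ is $2\omega_i$-uniform, and each degree of $E(K,k_i-\omega_i]$ falls short of $g_{k_i}$ by $(1+o(1))\omega_i$. These deficits have equal sums on the two sides, because every $Z_k$ is balanced. By Lemmas 6 and 7, a subgraph of $W_i$ makes them up exactly.

Let $F_i$ be the resulting graph with degrees $g_{k_i}$, and put $F_0=\emptyset$ and $F_N=E'$. Since $\zeta\to0$, the intervals defining the $W_i$ are disjoint, so the $F_i$ are nested. Set $H_i=F_i\setminus F_{i-1}$, which gives (H2).

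The graph $H_i$ differs from $E(k_{i-1},k_i]$ by $o(B)$ edges at each line. Cutting the block into six nearly equal intervals gives (H1). Each $e\in H_i$ satisfies $k_i\le\rho(e)+O(\varepsilon\Lambda(t_e))$. As $\varepsilon$ is small compared with $\kappa$, Lemma 8(a) yields $k_i\le D(e)$, the case $D(e)=n$ being trivial.

If $k_i$ is extreme, then $H$ and the $X$-edges of the block lie in $\Gamma$. By Lemma 3, the sets $Z_k$ are disjoint. Also, the neighbors of a line in $\bigcup_kZ_k$ are all adjacent in $\Gamma$ to the same line of $X$, so there are at most two of them.

If $k_i$ is not extreme, all these edges lie in $G_{I_{k_i}}$. By (P2), a line has at most $hL^2$ neighbors in $\bigcup_kZ_k$, and at most $h^2L^2$ pairs of $X$-edges of the block meet outside $X$. Both quantities are $o(B)$. This proves (H3) and (H4). □

### 5.3 Coloring a Block

König's theorem colors a regular bipartite graph exactly, but it cannot respect the sets $Z_k$. Lemma 6 respects them, but it removes only a third of the edges. We combine the two by confining the constraints of each color to a third of the lines.

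**Lemma 11.** *Let $H$ be a bipartite graph with $\nu$ lines on each side, where $3\mid\nu$. Suppose that there are $B\to\infty$ colors, each with a set $Z_k$ of equally many rows and columns, and that (H1)–(H4) hold. Then $H$ has a proper edge coloring in which color $k$ covers exactly the lines outside $Z_k$.*

*Proof.* Let $H^1,\dots,H^6$ be the graphs of (H1). Split the colors into nine palettes $\Pi_{\alpha\beta}$, with $\alpha,\beta\in\{1,2,3\}$, each of size $B/9+O(1)$. Put all exceptional colors of (H4) in the same palette.

*Step 1: grouping the lines.* We split the rows into groups $U_1,U_2,U_3$ and the columns into groups $V_1,V_2,V_3$, all of size $\nu/3$, so that:

- $Z_k\subseteq U_\alpha\cup V_\beta$ for every $k\in\Pi_{\alpha\beta}$;
- in each $H^\ell$, every line has $(1+o(1))B/18$ neighbors in each opposite group.

The first requirement consistently determines the group of every line of $\bigcup_kZ_k$. Let $\delta\to0$ slowly. Place each other line independently in each group of its side with probability $(1-\delta)/3$, and leave it aside with probability $\delta$.

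A given neighbor count deviates from its mean by more than $B^{2/3}$ with probability $\exp(-\Omega(B^{1/3}))$. It shares variables with $O(B^2)$ other counts. By the Lovász local lemma, all these deviations can be avoided. By (H3), every count is then $(1-\delta+o(\delta))B/18$. Double counting the edges of $H^1$ shows that each group has size $(1-\delta+o(\delta))\nu/3\le\nu/3$. Fill the groups with the lines left aside. This changes each count by $O(\delta B)$.

Call $U_\alpha\cup V_\beta$ the *panel* $(\alpha,\beta)$. Each $H^\ell$ induces a $(B/18)$-uniform graph on each panel.

*Step 2: the constrained part of each color.* Share the colors of $\Pi_{\alpha\beta}$ evenly among the six graphs on panel $(\alpha,\beta)$. Each graph receives $B/54+O(1)$ colors, which is about a third of its degree. By Lemma 6 and (H3), we can successively remove, for each of these colors $k$, a matching that covers exactly $(U_\alpha\cup V_\beta)\setminus Z_k$. What remains of $H^\ell$ on the panel is a $B$-expanding graph $R^\ell_{\alpha\beta}$ with degrees $(1+o(1))B/27$.

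*Step 3: the free part of each color.* A line is *active* for $p\in\{1,2,3\}^2$ if it lies outside panel $p$. By (H2), the remaining degree of a line is the sum of $|\Pi_p|$ over the indices $p$ for which it is active. We shall partition the remaining edges into nine graphs $Q_p$, where $Q_p$ is $|\Pi_p|$-regular on the lines active for $p$ and meets no other line. König's theorem then splits $Q_p$ into $|\Pi_p|$ perfect matchings of these lines. They complete the matchings of Step 2, which proves the lemma.

The edges of panel $(\alpha,\beta)$ are *eligible* for the four indices $(\alpha',\beta')$ with $\alpha'\ne\alpha$ and $\beta'\ne\beta$. Assign the six pairs of eligible indices bijectively to the six graphs $R^\ell_{\alpha\beta}$. Each graph will be divided between the two members of its pair, equally up to $o(B)$ at each line. A line active for $p$ meets two panels eligible for $p$, and three graphs in each have $p$ in their pair. It therefore receives $6\cdot B/54+o(B)=|\Pi_p|+o(B)$ edges.

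To make these degrees exact, treat the indices in lexicographic order. At index $p$, the graphs whose pair has $p$ as its later member have already been divided. Let $z(v)$ be the number of edges that an active line $v$ still needs in $Q_p$. Let $W$ be the union of the graphs whose pair has $p$ as its earlier member. The count above gives $z(v)=\deg_W(v)/2+o(B)$.

Suppose that $v$ is also active for a later index. As there are three opposite groups, some panel containing $v$ is eligible for both indices, so $v$ is a line of $W$. Otherwise, all edges of $v$ have been distributed. The earlier graphs $Q_{p'}$ have exact degrees, so $z(v)=0$ in this case. Since equally many rows and columns are active, $z$ has equal sums on the two sides of $W$.

It remains to check that $W$, if nonempty, is $B$-expanding. The panels eligible for $p$ form a $2\times2$ array. Those not contributing to $W$ are the ones whose last eligible index is $p$. They form a product set, because the last eligible index is computed coordinatewise. The contributing panels therefore never form just a diagonal, so they are connected through shared groups.

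Suppose that $q$ edges of $W$ leave a set $A$. In each contributing panel, either $A$ or its complement has $O(q/B)$ lines. If $q$ is less than a sufficiently small constant times $B\nu$, these minorities have fewer than $\nu/6$ lines. Two panels sharing a group then agree on whether $A$ is the minority, and so $\min(|A|,|\bar A|)=O(q/B)$. For larger $q$, this bound is trivial. Hence $W$ is $B$-expanding.

Apply Lemma 7 to $W$, with the graphs $R^\ell_{\alpha\beta}$ as classes. Give the selected edges to $Q_p$ and each other edge to the later member of its pair. Then $Q_p$ has exact degrees, and every class is divided equally up to $o(B)$, as required. □

### 5.4 Proof of Theorem 2

Lemma 5 provides the colors $1,\dots,K$ as perfect matchings that meet their deadlines. Lemma 4 colors the remaining $X$-edges within their deadlines, using colors greater than $K$. Apply Lemma 11 to each graph $H_i$, with $\nu=n-\xi$. Color $k$ avoids $Z_k$, so the combined coloring is proper. Every edge of $H_i$ receives a color at most $k_i$, which meets its deadline by Lemma 10.

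The construction is algorithmic. Given the order, sample compatible times and compute the $s_j$ by bisection, both to polynomial precision. The local lemma step takes expected polynomial time by [Moser and Tardos, 2010]. Every other step is a greedy coloring, a matching computation or a flow computation. For $\zeta$ and $\delta$, it suffices to try all values $1/i$ with $i\le n$, under a polynomial time limit, and to check the output. □

## 6 Conclusion

We proved that, for a large square matrix with randomly arranged entries, the clique bound is w.h.p. the optimal WVCP score. It is attained with the chromatic number of colors, and an optimal solution can be found in randomized polynomial time. The underlying Latin square depends only on the order of the entries, so it is optimal for all weights compatible with that order.

The result is asymptotic and our constants are far from practical, so it does not certify any particular benchmark instance. Two questions remain open: the true rate at which the failure probability tends to 0, and whether Theorem 2 holds for complete graphs of even order, where König's theorem is no longer available.

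## References

[Balas and Landweer, 1983] Egon Balas and Philip R. Landweer. Traffic assignment in communication satellites. *Operations Research Letters*, 2(4):141–147, 1983.

[Bollobás, 2001] Béla Bollobás. *Random Graphs*. Cambridge University Press, second edition, 2001.

[Bollobás and Frieze, 1985] Béla Bollobás and Alan Frieze. On matchings and Hamiltonian cycles in random graphs. *Annals of Discrete Mathematics*, 28:23–46, 1985.

[Bollobás and Thomason, 1985] Béla Bollobás and Andrew Thomason. Random graphs of small order. *Annals of Discrete Mathematics*, 28:47–97, 1985.

[Briggs *et al.*, 2018] Joseph Briggs, Alan Frieze, Michael Krivelevich, Po-Shen Loh, and Benny Sudakov. Packing Hamilton cycles online. *Combinatorics, Probability and Computing*, 27(4):475–495, 2018.

[de Werra *et al.*, 2009] Dominique de Werra, Marc Demange, Bruno Escoffier, Jérôme Monnot, and Vangelis Th. Paschos. Weighted coloring on planar, bipartite and split graphs: Complexity and approximation. *Discrete Applied Mathematics*, 157(4):819–832, 2009.

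[Gale and Shapley, 1962] David Gale and Lloyd S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 69(1):9–15, 1962.

[Galvin, 1995] Fred Galvin. The list chromatic index of a bipartite multigraph. *Journal of Combinatorial Theory, Series B*, 63(1):153–158, 1995.

[Goudet *et al.*, 2023] Olivier Goudet, Cyril Grelier, and David Lesaint. New bounds and constraint programming models for the weighted vertex coloring problem. In *Proceedings of IJCAI*, 2023.

[Kesselman and Kogan, 2007] Alex Kesselman and Kirill Kogan. Nonpreemptive scheduling of optical switches. *IEEE Transactions on Communications*, 55:1212–1219, 2007.

[Knox *et al.*, 2015] Fiachra Knox, Daniela Kühn, and Deryk Osthus. Edge-disjoint Hamilton cycles in random graphs. *Random Structures & Algorithms*, 46(3):397–445, 2015.

[Krivelevich and Samotij, 2012] Michael Krivelevich and Wojciech Samotij. Optimal packings of Hamilton cycles in sparse random graphs. *SIAM Journal on Discrete Mathematics*, 26(3):964–982, 2012.

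[Lucarelli and Milis, 2011] Giorgio Lucarelli and Ioannis Milis. Improved approximation algorithms for the max edge-coloring problem. *Information Processing Letters*, 111(16):819–823, 2011.

[Lucarelli *et al.*, 2009] Giorgio Lucarelli, Ioannis Milis, and Vangelis Th. Paschos. Max edge coloring of trees. arXiv:0901.4002, 2009.

[Minoux, 1986] Michel Minoux. Optimal traffic assignment in a SS/TDMA frame: A new approach by set covering and column generation. *RAIRO Recherche opérationnelle*, 20(4):273–286, 1986.

[Moser and Tardos, 2010] Robin A. Moser and Gábor Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[Prais and Ribeiro, 2000] Marcelo Prais and Celso C. Ribeiro. Reactive GRASP: An application to a matrix decomposition problem in TDMA traffic assignment. *INFORMS Journal on Computing*, 12(3):164–176, 2000.

[Sudakov and Vu, 2008] Benny Sudakov and Van H. Vu. Local resilience of graphs. *Random Structures & Algorithms*, 33(4):409–433, 2008.

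[Wang *et al.*, 2020] Yiyuan Wang, Shaowei Cai, Shiwei Pan, Ximing Li, and Minghao Yin. Reduction and local search for weighted graph coloring problem. In *Proceedings of AAAI*, pages 2433–2441, 2020.
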